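# Communication-optimal Variance Reduction without Convex Local Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many bits $N$ workers must exchange to minimize a $\mu$-strongly convex average of $L$-smooth functions on $\mathbb R^d$ when the local functions need not be convex. Ghadikolaei and Magnússon (2020) stated a linear rate for quantized SVRG in this setting. We show that, in high dimension and at high accuracy, the optimal cost is of order $d(N+N^{3/4}\sqrt{L/\mu})\log(1/\epsilon)$. The bound is sharp up to an absolute constant for quadratic functions, and up to one logarithmic factor in general. Our lower bound covers every randomized interactive protocol, even with unlimited local computation and a free downlink. We obtain the corresponding result at every level of weak convexity. We also give a linearly convergent SVRG that quantizes all of its messages, at four bits per coordinate on average.

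## 1. Introduction

When a model is trained over a network, transmitting a gradient can cost much more than computing it. The number of transmitted bits is then the relevant measure of an algorithm. In several applications, such as shift-and-invert eigenvector computation (Garber et al., 2016), only the average of the workers' functions is convex. We ask what this does to the cost of communication.

Our starting point is the quantized version of SVRG (Johnson and Zhang, 2013) proposed by Ghadikolaei and Magnússon (2020). They assume a $\mu$-strongly convex objective and $L$-Lipschitz local gradients. With $\kappa=L/\mu$, their main result gives a linear rate using epochs of length of order $\kappa$ and at least $\log_2(\kappa\sqrt d)$ bits per coordinate. The gradients of the outer loop are not quantized. As Section 4 shows, that result also needs a further hypothesis, such as convex local functions.

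Later methods combine compression with variance reduction and acceleration. For convex local functions, see Horváth et al. (2019), Li et al. (2020) and Condat et al. (2026). For similar Hessians, see Bylinkin and Beznosikov (2024). Without convexity, Katyusha X uses $O((N+N^{3/4}\sqrt\kappa)\log(1/\epsilon))$ exact gradients (Allen-Zhu, 2018).

The lower bounds that grow like $\sqrt\kappa$ restrict the algorithm. They count oracle calls (Woodworth and Srebro, 2016; Zhou and Gu, 2019; Peng et al., 2026), or constrain the updates and compressors (Arjevani and Shamir, 2015; He et al., 2023; Lin et al., 2023). They do not apply to a worker that knows its whole function and may encode anything about it. The bounds for unrestricted protocols of Tsitsiklis and Luo (1987), Alistarh and Korhonen (2021) and Ghadiri et al. (2024) do not grow polynomially with $\kappa$. Alistarh and Korhonen obtain order $Nd\log(1/\epsilon)$ and leave the dependence on $\kappa$ open.

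In this paper, we determine the cost when the local curvatures lie in $[-\ell,L]$. Up to the logarithmic factor mentioned above, it is
$$
d\Big(N+\sqrt{N\kappa}+N^{3/4}\frac{(\ell L)^{1/4}}{\sqrt\mu}\Big)\log\frac1\epsilon .
$$
Our main contribution is the lower bound, and in particular its last term. It shows that nonconvex local functions cost a factor of up to $N^{1/4}$ more bits than convex ones, whatever coding is used.

Several ingredients come from earlier work. The upper bounds combine stochastic rounding (Alistarh et al., 2017), gradient references (Horváth et al., 2019), SVRG for nonconvex sums (Allen-Zhu and Yuan, 2016), Catalyst (Lin et al., 2015), and acceleration under multiplicative noise (Vaswani et al., 2019). The lower bound plants a hidden vector, as Simchowitz et al. (2018) did for matrix–vector queries. Its Hessian is modeled on the Bethe Hessian (Saade et al., 2014). It tracks a form of Fisher information, following Barnes et al. (2020), and uses Gaussian pinning (El Alaoui and Montanari, 2022).

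Section 2 describes the model, Section 3 states the results, Section 4 discusses them, and Section 5 concludes. All proofs are in the appendices.

*Notation:* We write $[N]=\{1,\dots,N\}$. The symbol $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\|v\|_W^2=v^{\mathsf T}Wv$. Logarithms without a base are natural.

## 2. System Model

### 2.1 Problem Statement and Algorithm Model

Worker $i\in[N]$, where $N\ge2$, holds $f_i:\mathbb R^d\to\mathbb R$ with gradient $g_i$. The objective $f=\frac1N\sum_if_i$ has minimizer $w^\star$ and minimum $f^\star$.

**Assumption 1.** For known $0<\mu\le L$, $\ell\in[0,L]$ and $\Delta>0$:

- $f$ is $\mu$-strongly convex;
- each $g_i$ is $L$-Lipschitz, and each $f_i+\frac\ell2\|\cdot\|^2$ is convex;
- $f(0)-f^\star\le\Delta$ and $\|g_i(0)\|^2\le2L\Delta$ for all $i$.

The last item fixes the scale. Convex local functions correspond to $\ell=0$. For $\ell=L$, the first two items are exactly the assumption of Ghadikolaei and Magnússon. Define
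$$
\chi=\frac{L/N+\sqrt{\ell L/N}}{\mu},\qquad 
\Gamma=N(1+\sqrt\chi)\asymp N+\sqrt{N\kappa}+N^{3/4}\frac{(\ell L)^{1/4}}{\sqrt\mu}.
$$

In a *protocol*, the workers send bits to a master, which can broadcast them. The earlier bits and shared randomness determine who sends next. The sender may use any measurable function of these and of its own $f_i$. The master outputs $\hat w$ and *succeeds* if $f(\hat w)-f^\star\le\epsilon\Delta$.

We count uplink bits. In our algorithms the master repeats each message once by broadcast, so counting the downlink doubles the cost.

### 2.2 Quantization

**Definition 1 (Quantizer).** For $r>0$, the vector $q(v;r)$ is obtained by rounding the coordinates of $v$, independently and without bias, to neighboring points of $(r/\sqrt d)\mathbb Z$. Each resulting integer $k$ is sent as a sign bit, $|k|$ ones and a zero.

It follows that
$$
\mathbb E\,q(v;r)=v,\qquad \mathbb E\|q(v;r)-v\|^2\le \frac{r^2}{4},\qquad \mathbb E[\text{length}]\le d\Big(2+\frac{\|v\|}r\Big).\tag{1}
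$$

**Algorithm 1 (One quantized epoch).** The inputs are a snapshot $\tilde w$, a center $x$, a weight $\lambda\in[0,2L]$, a level $B>0$, and references $h_1,\dots,h_N$. Set
$$
\sigma=\mu+\lambda,\quad M=12(L+\ell L/\sigma),\quad \alpha=1/(16M),\quad T=\lceil64M/\sigma\rceil .
$$

1. Each worker $i$ sends $q(g_i(\tilde w)-h_i;\sqrt{N\sigma B/2})$ and adds it to $h_i$. All nodes update $h=\frac1N\sum_ih_i$.
2. Set $w_0=\tilde w$. For $t=0,\dots,T-1$, a uniformly sampled worker $\xi$ sends $v_t=q(g_\xi(w_t)-g_\xi(\tilde w);\sqrt{MB})$, and all nodes set $w_{t+1}=w_t-\alpha(v_t+h+\lambda(w_t-x))$.
3. Return $\tilde w^+=\frac1T\sum_{t<T}w_t$.

## 3. Main Results

We first show that a linear rate needs only a constant number of bits per coordinate. We then accelerate the method and prove that no protocol does substantially better. Assumption 1 holds throughout.

**Proposition 1.** Start from $\tilde w_0=0$ and $h_i=0$. Run Algorithm 1 with $\lambda=0$, using $B=2^{-k}\Delta$ in epoch $k=0,1,\dots$. Then
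$$
\mathbb Ef(\tilde w_k)-f^\star\le2^{-k}\Delta .
$$
Each epoch has $N+T$ messages, where $T=\lceil768(\kappa+\ell L/\mu^2)\rceil$, and their expected total length is at most $4d(N+T)$.

Thus four bits per coordinate suffice on average for every $d$ and $\kappa$, including the outer loop. The messages have variable length.

**Proposition 2.** For $\epsilon\in(0,1)$, an accelerated sequence of these epochs attains $\mathbb Ef(\hat w)-f^\star\le\epsilon\Delta$ with an expected number of bits at most

- (a) $O(d\,\Gamma\log(2+\chi)\log(2/\epsilon))$ in general;
- (b) $O(d\,\Gamma\log(2/\epsilon))$ if all $f_i$ are quadratic.

The implied constants are absolute. The next statement is our main result.

**Proposition 3.** There is an absolute constant $c_0>0$ with the following property. Fix $N,L,\ell,\mu$, an accuracy $0<\epsilon\le(N\kappa)^{-3}$, and $\delta>0$. For all sufficiently large $d$, every protocol that sends at most
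$$
c_0\,d\,\Gamma\log(1/\epsilon)
$$
bits succeeds with probability less than $\delta$ on some quadratic instance satisfying Assumption 1.

Let $\mathsf C$ be the least worst-case number of bits that guarantees success with probability $2/3$. Apply Proposition 2 with accuracy $\epsilon/6$ and stop at six times the expected cost. Markov's inequality gives the following.

**Corollary 1.** For $\epsilon\le(N\kappa)^{-3}$ and sufficiently large $d$, quadratic local functions have $\mathsf C=\Theta(d\,\Gamma\log(1/\epsilon))$. In particular,
$$
\mathsf C=\Theta\big(d\,(N+N^{3/4}\sqrt\kappa)\log(1/\epsilon)\big)\qquad\text{when }\ell=L .
$$
For general local functions, the same expressions determine $\mathsf C$ within a factor $O(\log(2+\chi))$.

## 4. Examples and Discussions

*The price of nonconvexity.* For $\ell\le L/N$, the value of $\Gamma$ has the same order as in the convex case. For $\ell\ge L/N$ and $\kappa\ge N$, it is larger by a factor of order $(N\ell/L)^{1/4}$.

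*The earlier rate needs a further hypothesis.* Take $d=1$, $N=2$, $g_1(w)=Lw$ and $g_2(w)=(2\mu-L)w$. Use the step size $\alpha=1/(12L)$. The contraction factor claimed in the adaptive-grid proposition of Ghadikolaei and Magnússon tends to $1/3$ as the epoch length and the number of bits grow.

In the unquantized limit, however, the displacement $e_t=w_t-\tilde w$ satisfies
$$
e_{t+1}=(1-\alpha g_\xi')e_t-\alpha\mu\tilde w,\qquad
\mathbb E|1-\alpha g_\xi'|^{1/2}\le\tfrac12\big(\sqrt{11/12}+\sqrt{13/12}\big)<1 .
$$
Hence $\mathbb E|e_t|^{1/2}=O((|\tilde w|/\kappa)^{1/2})$, uniformly in $t$. Clipping to their grid, or rejecting the epoch, only reduces the displacement. For large $\kappa$, an epoch therefore makes almost no progress. Proposition 1 avoids this through its dependence on $\ell$.

*Similar Hessians.* In our hard instance, each local Hessian is within $2L$ of the average. So under Hessian similarity with parameter $\delta_H\ge2\mu$, and with nonconvex local functions allowed, every protocol needs $\Omega(d(N+N^{3/4}\sqrt{\delta_H/\mu})\log(1/\epsilon))$ bits in the regime of Proposition 3. Up to logarithms, this is $d$ times the number of real vectors used by Lin et al. (2023).

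## 5. Conclusions

We have characterized the bit complexity of minimizing a strongly convex average of weakly convex functions, and shown that accelerated quantized SVRG attains it. Two limitations remain. For nonquadratic functions, the bounds differ by a factor $\log(2+\chi)$. The dimension threshold in Proposition 3 depends on the other parameters and is not explicit.

## Appendix A. Proofs of Propositions 1 and 2

### A.1 One epoch

Let $F=f+\frac\lambda2\|\cdot-x\|^2$ have minimizer $w^\circ$. Put $G=F-F(w^\circ)$ and $\tilde G=G(\tilde w)$.

Cocoercivity of the convex, $2L$-smooth functions $f_i+\frac\ell2\|\cdot\|^2$ gives
$$
\frac1N\sum_i\|g_i(w)-g_i(w^\circ)\|^2\le8L\,G(w)+6\ell L\|w-w^\circ\|^2\le M\,G(w).\tag{2}
$$
Here we used that the Bregman divergence of $f$ at $(w,w^\circ)$ is at most $G(w)$. We also have $\|\nabla F\|^2\le MG$ and $\sigma\le M$.

**Lemma 1.** Conditionally on the inputs of an epoch,
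$$
\mathbb EG(\tilde w^+)\le\frac1T\sum_{t<T}\mathbb EG(w_t)\le\frac{3\tilde G+B}8 .
$$

*Proof.* After step 1, the error $e=h-\nabla f(\tilde w)$ has mean zero and $\mathbb E\|e\|^2\le\sigma B/8$. Given the past, the direction in step 2 has mean $\nabla F(w_t)+e$. By (1) and (2), its second moment is at most
$$
4MG(w_t)+2M\tilde G+2\|e\|^2+MB/4 .
$$
Strong convexity and Young's inequality give $\langle\nabla F(w_t)+e,w_t-w^\circ\rangle\ge G(w_t)-\|e\|^2/(2\sigma)$. Therefore
$$
\mathbb E\|w_{t+1}-w^\circ\|^2\le\mathbb E\|w_t-w^\circ\|^2-\tfrac74\alpha\,\mathbb EG(w_t)+\alpha\big(\tfrac18\tilde G+\tfrac5{32}B\big).
$$
Sum over $t$, use $\|\tilde w-w^\circ\|^2\le2\tilde G/\sigma\le\alpha T\tilde G/2$, and apply convexity. ∎

Say that the state is *at level $B$* if
$$
\mathbb E\tilde G\le B,\qquad \frac1N\sum_i\mathbb E\|g_i(\tilde w)-h_i\|^2\le(12M+2N\sigma)B .
$$
An epoch with parameter $B$ takes level $B$ to level $B/2$. The first condition follows from Lemma 1. For the second, (1) and (2) bound the new average by $6MB+N\sigma B/4$.

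By (1), the expected cost of step 1 is at most
$$
Nd\Big(2+\sqrt{4+24M/(N\sigma)}\Big)\le4Nd+Td/10 .
$$
By (1), (2) and Lemma 1, step 2 costs at most $Td(2+\sqrt3)$. The total is at most $4d(N+T)$. The initial state is at level $\Delta$, which proves Proposition 1. ∎

### A.2 Acceleration

From now on take $\lambda=\mu\chi$. Then $L/\lambda\le N$ and $\ell L/\lambda^2\le N$, so $M\le24N\sigma$ and $T=O(N)$. We use the following form of the potential argument of Nesterov (2004).

**Lemma 2.** Let $\psi$ be $1$-smooth and $\mu'$-strongly convex in a norm $\|\cdot\|_W$, with minimizer $w^\star$. Let $\theta=\eta\sqrt{\mu'}\le1$ and
$$
x=\frac{y+\theta z}{1+\theta},\qquad y^+=x-\eta u,\qquad z^+=(1-\theta)z+\theta x-\frac\theta{\mu'}u,
$$
where $\mathbb Eu=\bar u:=W^{-1}\nabla\psi(x)$. Then $\Phi=\psi(y)-\psi(w^\star)+\frac{\mu'}2\|z-w^\star\|_W^2$ satisfies
$$
\mathbb E\Phi^+\le(1-\theta)\Phi-\eta\|\bar u\|_W^2+\eta^2\mathbb E\|u\|_W^2 .
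$$

*Proof.* Smoothness gives $\mathbb E\psi(y^+)\le\psi(x)-\eta\|\bar u\|_W^2+\frac{\eta^2}2\mathbb E\|u\|_W^2$. Since $\theta(z-x)=x-y$, the expected second term of $\Phi^+$ equals
$$
\tfrac{\mu'}2\|(1-\theta)z+\theta x-w^\star\|_W^2-\langle\nabla\psi(x),(1-\theta)(x-y)+\theta(x-w^\star)\rangle+\tfrac{\eta^2}2\mathbb E\|u\|_W^2 .
$$
Add these. Apply convexity to the square, convexity of $\psi$ between $x$ and $y$, and strong convexity between $x$ and $w^\star$. ∎

Both schemes below start from $y_0=z_0=0$, so $\Phi_0\le2\Delta$. Put $\beta=(1-\theta)/(1+\theta)$.

*Proof of Proposition 2(a).* Let $\psi(x)=\min_w\{f(w)+\frac\lambda2\|w-x\|^2\}$ be the Moreau envelope. Lemma 2 applies with $W=\lambda I$, $\eta=1$ and $\theta^2=\mu'=1/(1+\chi)$. Here $\bar u=x-w^\circ$.

Let $B_k=2\Delta(1-\theta/4)^{2k}$, and let $G_k$ be the gap function with center $x_k$. At stage $k$, start from the snapshot $y_k$ and the current references. Run $\lceil13+\log_2(1+\chi)\rceil$ epochs with levels $256B_k,128B_k,\dots$. Call the output $y_{k+1}$, and take $u=x_k-y_{k+1}$. The updates become
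$$
z_{k+1}=y_k+(y_{k+1}-y_k)/\theta,\qquad x_{k+1}=y_{k+1}+\beta(y_{k+1}-y_k).
$$

We show by induction that $\mathbb E\Phi_k\le B_k$ and that stage $k$ starts at level $256B_k$. Both hold for $k=0$. If they hold at $k$, Section A.1 gives $\mathbb EG_k(y_{k+1})\le\theta^2B_k/32$.

As a function of $y_{k+1}$, the quantity $\sqrt{\Phi_{k+1}}$ is $\sqrt\lambda$-Lipschitz. Moreover $\lambda\|y_{k+1}-w^\circ\|^2\le2G_k(y_{k+1})$. Comparing with the exact step in Lemma 2 gives
$$
\sqrt{\mathbb E\Phi_{k+1}}\le(1-\theta/2)\sqrt{B_k}+(\theta/4)\sqrt{B_k}=\sqrt{B_{k+1}} .
$$
Since $y_{k+1}-y_k=\theta(z_{k+1}-y_k)$, we obtain $\lambda\mathbb E\|y_{k+1}-y_k\|^2\le8B_k$. It follows that $\lambda\mathbb E\|x_{k+1}-x_k\|^2\le72B_{k-1}\le228B_{k+1}$.

Changing the center adds an affine function to $F$, so Young's inequality gives
$$
G_{k+1}\le2G_k+\lambda\|x_{k+1}-x_k\|^2 .
$$
Thus $\mathbb EG_{k+1}(y_{k+1})\le256B_{k+1}$. The condition on the references does not involve the center and carries over. This completes the induction.

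Finally, $f(y_k)-f^\star\le G_k(y_k)+\psi(x_k)-f^\star$, and $\sqrt{\psi-f^\star}$ is $\sqrt{\lambda/2}$-Lipschitz. Hence $\mathbb Ef(y_k)-f^\star\le270B_k$. So $O(\theta^{-1}\log(2/\epsilon))$ stages suffice, each costing $O(Nd\log(2+\chi))$ bits. ∎

*Proof of Proposition 2(b).* Let $A=\nabla^2f+\lambda I$. At stage $k$, run one epoch with both snapshot and center equal to $x_k$, and put $u_k=x_k-\tilde w^+$.

The mean of the iterates follows gradient descent on $F$. Conditionally on the past, therefore,
$$
\mathbb Eu_k=W^{-1}\nabla f(x_k),\qquad W=A(I-\Xi)^{-1},\qquad \Xi=\frac1T\sum_{t<T}(I-\alpha A)^t .
$$
Since $0\preceq\Xi\preceq I/4$, we have $A\preceq W\preceq\frac43A$. Thus $f$ is $1$-smooth and $\mu'$-strongly convex in $\|\cdot\|_W$, with $\mu'=3\mu/(4\sigma)$.

Write $\tilde G_k=G(x_k)$. Then $\|\bar u_k\|_W^2\ge\frac32\tilde G_k$, and Lemma 1 gives $\mathbb E\|u_k\|_W^2\le8\tilde G_k+B_k$. Use the updates of Lemma 2 with $\psi=f$, $\eta=1/8$ and levels $B_k=\theta\Delta(1-\theta/2)^k$. They do not require knowledge of $W$, and they satisfy
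$$
\mathbb E\Phi_{k+1}\le(1-\theta)\mathbb E\Phi_k-\mathbb E\tilde G_k/16+B_k/64 .
$$
Induction gives $\mathbb E\Phi_k\le2\Delta(1-\theta/2)^k$. Dividing by $B_k$ and summing shows that $a_k=\mathbb E\tilde G_k/B_k$ satisfies
$$
\sum_{k<K}a_k\le32/\theta+K/4 .\tag{3}
$$

It remains to choose the references. With $x_{-1}=u_{-1}=0$, the updates give
$$
x_{k+1}-(1+\beta)x_k+\beta x_{k-1}=\beta\eta u_{k-1}-\frac{\eta+\eta^2}{1+\theta}u_k .
$$
Let $h_i^k$ be the reference after stage $k$, and put $h_i^{-1}=h_i^0$. Start stage $k+1$ from the reference $(1+\beta)h_i^k-\beta h_i^{k-1}$.

The gradients are affine, so (1) and (2) bound the average squared prediction error by $O(N\sigma B_{k+1}(1+a_k+a_{k-1}))$, where $a_{-1}=0$. Stage $k+1$ therefore costs $O(Nd(1+a_{k+1}+a_k+a_{k-1}))$ bits. Stage $0$, started with $h_i=0$, costs $O(Nd/\theta)$. Now use (3) with $K=\lceil(2/\theta)\log(2/\epsilon)\rceil$. ∎

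## Appendix B. Proof of Proposition 3

Symbols introduced in this appendix are local to it. Fix the parameters and any sequence of protocols indexed by $d$.

We construct a random instance that satisfies Assumption 1 with probability tending to one, and on which every deterministic protocol fails with probability tending to one. Averaging over the shared randomness then proves the proposition. The value of $\Delta$ can be changed by rescaling.

Protocols are padded or cut off at their budget, and are also run when Assumption 1 fails. The inputs that produce a given transcript form a product set.

### B.1 Bounded $\chi$

Suppose $\chi<1408^2$, so that $\Gamma=O(N)$. We use the mean estimation instance of Alistarh and Korhonen (2021). Let $f_i=\frac\mu2\|w-c_i\|^2$, with the $c_i$ independent and uniform in the unit ball, and let $\Delta=\mu/2$.

Given the transcript and the other centers, success confines $c_i$ to a ball of radius $N\sqrt\epsilon\le\epsilon^{1/6}$. For a transcript of probability $\pi$, apply this to the worker whose factor of the product set is largest. The probability of that transcript together with success is at most $\epsilon^{d/6}\pi^{1-1/N}$.

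Summing over $2^C$ transcripts gives at most $\epsilon^{d/6}2^{C/N}$. This tends to zero if $C\le Nd\log_2(1/\epsilon)/12$.

### B.2 The hard instance

Now suppose $\chi\ge1408^2$. Take $d=2n$ and identify $\mathbb R^d$ with $\mathbb C^n$. Inner products and traces are the real ones unless stated otherwise. For odd $d$, append a coordinate with objective $\mu w^2/2$. Set
$$
\gamma=11/\sqrt\chi\le1/128,\qquad \vartheta=\sqrt{1-\gamma},\qquad u=\max\{1,\sqrt{(N-1)\ell/L}\},
$$
$$
\rho_-=\frac\vartheta u,\quad \rho_+=\frac{\vartheta u}{N-1},\quad \rho^2=\rho_-\rho_+=\frac{\vartheta^2}{N-1},\quad a=\rho_-+\rho_+,\quad c=\rho_--\rho_+,
$$
$$
p=\rho_+/a,\qquad \nu=(1-\rho_-)(1+\rho_+),\qquad \lambda_0=(1-\vartheta)^2/(2\nu).
$$
Then $0<\rho_+\le\rho_-\le\vartheta$, $p\le1/2$, $\nu\le1$ and $\gamma^2/8\le\lambda_0\le1/2$. Also set
$$
\beta=10^{-4},\quad W=\lfloor\beta Nd/2\rfloor,\quad K=\Big\lfloor\frac{\log(1/\epsilon)}{256\gamma}\Big\rfloor\ge1,\quad s=\frac{\lambda_0}8(1-64\gamma)^K .
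$$
We rule out protocols with $KW=\Omega(d\,\Gamma\log(1/\epsilon))$ bits.

For a complex orthogonal projection $P$ of complex rank $\lfloor pn\rfloor$, define $D=-a(P-pI)$ and $S=I+D$. The eigenvalues of $D$ are $-\rho_-$ and $\rho_+$. Hence
$$
D^2=\rho^2I-cD,\qquad \nu S^{-1}=(1-c)I-D,\qquad \operatorname{tr}D=O(1).\tag{4}
$$

Draw $z\sim\mathcal N(0,I)$. Given $z$, draw $P_1,\dots,P_N$ independently with density
$$
k(P\mid z)=(\det S)^{-1/2}\big(z^{\mathsf T}S^{-1}z/\|z\|^2\big)^{-d/2}
$$
relative to the unitarily invariant (Haar) law.

For fixed $P$, this is the density of the direction of a $\mathcal N(0,S)$ vector relative to the uniform law. By unitary invariance and Fubini's theorem, it also integrates to one in $P$. This description and $\operatorname{tr}S=d+O(1)$ imply
$$
z^{\mathsf T}S_i^{-1}z/\|z\|^2\to1\quad\text{in probability}.\tag{5}
$$

Let $b=sz+\sqrt s\,n_0$, with independent standard Gaussian $n_0$, and reveal $b$ to everyone. With $\Lambda=\nu Lu/(5N)$, define
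$$
f_i(w)=\Lambda\Big[\tfrac12w^{\mathsf T}\big(NS_i^{-1}-(N-1-s)I\big)w-\langle b,w\rangle\Big].
$$
The Hessian of $f$ is $\Lambda(H+sI)$, where
$$
H=\sum_iS_i^{-1}-(N-1)I=\frac1\nu\Big[(1+\vartheta^2-c)I-\sum_iD_i\Big].
$$

By (4), the eigenvalues of $\nu(NS_i^{-1}-(N-1)I)$ are
$$
(1-\vartheta/u)(1-\vartheta u)\ge1-u\qquad\text{and}\qquad(1+\rho_+)(1+(N-1)\rho_-)\le4(N-1)/u .
$$
The first is the smaller. So the spectrum of $\nabla^2f_i$ lies in $[-\ell,L]$.

Lemma 6 below shows that $H\succeq\lambda_0I$ with probability tending to one. Since $Lu/(5N)\ge\mu\chi/15$, we have $\Lambda\lambda_0\ge\mu\chi\gamma^2/120\ge\mu$. Also $\|b\|^2\le2sd$ with probability tending to one. On these events Assumption 1 holds with $\Delta=\Lambda sd/\lambda_0$, because $g_i(0)=\nabla f(0)$.

### B.3 Conditional means

Write $X\doteq X'$ if $(X-X')/d\to0$ in probability. Define $\dot\le$ and $\dot\ge$ similarly. Constants may now depend on all parameters except $d$.

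Let $\Pi_t$ be the first $tW$ bits, for $0\le t\le K$. For the analysis only, introduce observations $Y_i=\sqrt\tau P_iz+n_i$, with independent standard Gaussian $n_i$. The number $\tau\in[0,d^{-1/2}]$ is chosen below. Put $\mathcal F_t=\sigma(z,b,Y,\Pi_t)$.

Given $\mathcal F_t$, the $P_i$ are independent. The conditional density of $P_i$ is proportional to
$$
\mathbf 1\{P\in\mathcal R_i(\Pi_t,b)\}\;k(P\mid z)\,e^{-\|Y_i-\sqrt\tau Pz\|^2/2},\tag{6}
$$
where $\mathcal R_i$ is the $i$-th factor of the transcript's product set. Define
$$
x_0=b-sz,\qquad x_i=(I-S_i^{-1})z\quad(i\in[N]),\qquad m_j^t=\mathbb E[x_j\mid\mathcal F_t].
$$
All these vectors have fourth moments $O(d^2)$, and
$$
\sum_{j=0}^Nx_j-z=b-(H+sI)z.\tag{7}
$$
Let $\xi_i$ be the gradient in $z$ of the logarithm of the last two factors in (6), evaluated at $P_i$. By (5),
$$
\xi_i=\frac{d\,z}{\|z\|^2}-\frac{d\,S_i^{-1}z}{z^{\mathsf T}S_i^{-1}z}+\sqrt\tau P_in_i=x_i+o_P(\sqrt d),\qquad \mathbb E\|\xi_i\|^4=O(d^2).\tag{8}
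$$

**Lemma 3.** One can choose $\tau$ so that the following hold.

(a) Let $j\in[N]$. Suppose $v$ is a function of $\mathcal F_t$, of $(P_k)_{k\ne j}$ and of independent randomness, with $\|v\|=O_P(\sqrt d)$. Then
$$
\langle v,x_j-m_j^t\rangle\doteq0\qquad\text{and, for }t<K,\qquad\langle v,m_j^{t+1}-m_j^t\rangle\doteq0 .
$$

(b) The Jacobian in $z$, with $(b,Y,\Pi_t)$ fixed, satisfies $\mathbb E\|\nabla m_j^t\|_F^2=o(d^2)$.

(c) For distinct $j,k\in\{0,\dots,N\}$, we have $\langle m_j^t,m_k^t\rangle\doteq0$. For $j\in[N]$, we have $\|m_j^0\|^2\doteq0$.

*Proof.* For a bounded vector $X$ observed as $Y=\sqrt\tau X+n$, the standard Gaussian channel identity is
$$
\frac{\mathrm d}{\mathrm d\tau}\mathbb E\operatorname{tr}\operatorname{Cov}(X\mid Y)=-\mathbb E\|\operatorname{Cov}(X\mid Y)\|_F^2
$$
(Payaró and Palomar, 2009; Reeves and Pfister, 2019, Section 5.2).

Apply it to $X=P_jz$, conditionally on $(z,b,\Pi_t)$. Sum over $j$ and $t$, and integrate over $[0,d^{-1/2}]$. The integral is at most $N(K+1)d$. Given $z$, the vector $x_j$ is an affine function of $P_jz$. Hence some $\tau$ makes every $C_j^t=\operatorname{Cov}(x_j\mid\mathcal F_t)$ satisfy
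$$
\mathbb E\|C_j^t\|_F^2=O(d^{3/2}).
$$

For (a), condition on the variables that determine $v$. The first inner product has second moment $v^{\mathsf T}C_j^tv=o_P(d^2)$. By conditional independence,
$$
m_j^{t+1}-m_j^t=\mathbb E[x_j-m_j^t\mid\mathcal F_{t+1},(P_k)_{k\ne j}].
$$
Jensen's inequality gives the same bound for the second inner product.

For (b), we have $\nabla m_0^t=-sI$. For $j\ge1$, differentiating (6) gives
$$
\nabla m_j^t=\mathbb E[I-S_j^{-1}\mid\mathcal F_t]+\mathbb E[(x_j-m_j^t)\xi_j^{\mathsf T}\mid\mathcal F_t].
$$
The first term has bounded operator norm. The squared Frobenius norm of the second is at most $\|C_j^t\|\,\mathbb E[\|\xi_j\|^2\mid\mathcal F_t]$, whose expectation is $O(d^{7/4})$.

For (c), let $j\ge1$. By (5), and because $S_j$ is Hermitian, the component of $x_j$ in $\mathbb Cz$ has norm $o_P(\sqrt d)$. Given $z$, the remaining component is uniformly oriented in $(\mathbb Cz)^\perp$ and independent of $x_k$. Thus $\mathbb E|\langle x_j,x_k\rangle|=o(d)$. Now use
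$$
\langle m_j^t,m_k^t\rangle=\mathbb E[\langle x_j,x_k\rangle\mid\mathcal F_t].
$$

At time zero, consider the unitary that fixes $z$ and $Y_j$ and negates the orthogonal complement of their complex span. It preserves (6). So $m_j^0$ is the conditional mean of the projection of $x_j$ onto that span. Since $Y_j=n_j+o_P(\sqrt d)$ and $n_j$ is independent of $(z,x_j)$, this projection has norm $o_P(\sqrt d)$. The fourth-moment bounds finish the proof. ∎

**Lemma 4.** Let $v$ be a function of $(z,b,Y,P_1,\dots,P_N)$ that is smooth in $z\ne0$. Suppose that $v$ and its first two derivatives grow at most like a fixed power of $\|z\|+1/\|z\|$. If $\mathbb E\|v\|^4=O(d^2)$ and $\mathbb E\|\nabla v\|_F^2=o(d^2)$, then
$$
\operatorname{div}v+\Big\langle v,\sum_{j=0}^Nx_j-z\Big\rangle\doteq0 .
$$

*Proof.* Let $e^{-V(z)}$ be the density of $z$ given the other variables. Then
$$
-\nabla V=x_0+\sum_i\xi_i-z,\qquad\|\nabla^2V\|=O(1+d/\|z\|^2).
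$$
This density is bounded near the origin and has Gaussian tails. For large $d$, integration by parts therefore has no boundary terms, and it gives
$$
\mathbb E\big(\operatorname{div}v-\langle v,\nabla V\rangle\big)^2=\mathbb E\operatorname{tr}\big((\nabla v)^2\big)+\mathbb E\,v^{\mathsf T}\nabla^2V\,v=o(d^2).
$$
Now apply (8). ∎

The transcript depends only on $b$ and the $P_i$, so it is constant under these derivatives. By (6) and Lemma 3(b), Lemma 4 applies to $v=D_im_j^t$.

**Lemma 5.** There is a constant $C_1$ with the following property. Let $A\ge0$ be fixed, and let $\omega$ be independent randomness. Suppose $(z,b,Y,\omega)$ determines a family of at most $e^{Ad}$ real matrices. With probability tending to one, every $R$ in the family satisfies
$$
\Big|\operatorname{tr}(P_iR)-\frac{\lfloor pn\rfloor}n\operatorname{tr}R\Big|\le\sqrt{192(A+C_1)}\,\|R\|_F .
$$

*Proof.* A $\Lambda'$-Lipschitz function of a Haar unitary in $U(n)$, in the Hilbert–Schmidt metric, exceeds its mean by $y$ with probability at most $e^{-ny^2/(12\Lambda'^2)}$ (Meckes and Meckes, 2013, Corollary 17). For a fixed projection $P_0$, the map $U\mapsto\operatorname{tr}(UP_0U^*R)$ is $\sqrt8\|R\|_F$-Lipschitz.

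Consider the reference law in which $P_i$ is Haar and $Y_i$ is standard Gaussian, both independent of everything else. Under it, a union bound shows that the conclusion fails with probability at most $2e^{-C_1d}$.

The likelihood ratio of the true law is at most $k(P_i\mid z)e^{\|Y_i\|^2/2}$. For a suitable $C_1$, this is at most $e^{(C_1-1)d}$ on the event $\|Y_i\|^2\le2d$. That event has true probability tending to one. ∎

### B.4 The spectrum

**Lemma 6.** With probability tending to one, $H\succeq\lambda_0I$. Moreover,
$$
\operatorname{tr}H^{-2}\doteq d(1+\rho^2)/\gamma .
$$

*Proof.* We use Collins and Male (2014, Theorem 1.4 and Proposition 2.1). For independent Haar projections whose normalized rank tends to $p$, the eigenvalue distribution of a self-adjoint polynomial converges to that of the same polynomial in free projections of trace $p$. Moreover, all eigenvalues eventually lie in any given neighborhood of the limiting support.

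*The free limit.* Let $X=\sum_iD_i$ in the free model, with normalized trace $\varphi$. Let $U_k$ be the sum of all products $D_{i_1}\cdots D_{i_k}$ whose neighboring indices differ, with $U_0=1$. Freeness gives $\varphi(U_k)=0$ for $k\ge1$. By (4),
$$
XU_1=U_2-cU_1+N\rho^2,\qquad XU_k=U_{k+1}-cU_k+\vartheta^2U_{k-1}\quad(k\ge2).
$$
Put $x(\zeta)=\zeta^{-1}+\vartheta^2\zeta-c$. For small $\zeta$, these relations give
$$
(x(\zeta)-X)\sum_{k\ge0}\zeta^kU_k=\zeta^{-1}-c-\rho^2\zeta .
$$
Consequently,
$$
\varphi\big((x(\zeta)-X)^{-1}\big)=\frac{\zeta}{(1-\rho_-\zeta)(1+\rho_+\zeta)} .
$$
The right side is analytic for $|\zeta|<1/\vartheta$. The map $x(\zeta)$ sends this punctured disk conformally onto the complement of $[-c-2\vartheta,-c+2\vartheta]$. So the law of $X$ is supported in that interval.

Hence the law of $h=(x(1)-X)/\nu$ is supported in $[2\lambda_0,\infty)$. Evaluating and differentiating at $\zeta=1$ gives
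$$
\varphi(h^{-1})=1,\qquad\varphi(h^{-2})=(1+\rho^2)/\gamma .
$$

*Our distribution.* Let $P_i'$ project onto $\operatorname{range}(P_i)\cap(\mathbb Cz)^\perp$. Given $z$, these are independent Haar projections on $(\mathbb Cz)^\perp$ of complex rank $\lfloor pn\rfloor-1$. Each $P_i-P_i'$ is positive semidefinite of complex rank one.

It follows that the eigenvalue distribution of $H$ converges to the law of $h$. Since $H$ is increasing in each $P_i$, its compression to $(\mathbb Cz)^\perp$ is at least $\frac32\lambda_0I$ with probability tending to one.

On that event, suppose a unit eigenvector has eigenvalue below $\lambda_0$. If its component in $\mathbb Cz$ has norm $y$, then
$$
\lambda_0>\tfrac32\lambda_0(1-y^2)-3\|H\|y .
$$
As $\|H\|$ is bounded, $y$ is at least a positive constant $y_0$. Let $Q$ be the spectral projection of $H$ below $\lambda_0$. It is complex linear, so in this case $\|Qz\|\ge y_0\|z\|$.

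Now apply Lemma 4 to $v=\phi(H)z$, where $\phi(t)=t^{-1}\mathbf 1\{t\ge\lambda_0\}$. By (7) and the independence of $n_0$,
$$
d\doteq\operatorname{tr}\phi(H)\doteq\langle z,H\phi(H)z\rangle=\|z\|^2-\|Qz\|^2 .
$$
Thus $\|Qz\|^2\doteq0$. Such an eigenvector therefore exists with probability tending to zero. The formula for $\operatorname{tr}H^{-2}$ follows from convergence of the eigenvalue distribution. ∎

### B.5 Progress of a protocol

Define
$$
m_{-i}^t=\sum_{0\le j\le N,\;j\ne i}m_j^t,\qquad e_i^t=m_i^t-D_im_{-i}^t,
$$
$$
J_t=\sum_{j=0}^N\|m_j^t\|^2,\qquad J_\infty=\frac{(1+\rho^2)sd}\gamma .
$$
The quantity $J_t$ measures what the transcript reveals about $z$. The next lemma shows that the residuals $e_i^t$ carry only a fraction $\gamma$ of the remaining deficit $J_\infty-J_t$.

**Lemma 7.** For all $t$ and $i\in[N]$,
$$
\langle m_{-i}^t,D_im_{-i}^t\rangle\doteq0,\qquad\sum_{i=1}^N\|e_i^t\|^2\doteq\gamma(J_\infty-J_t).
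$$

*Proof.* Fix $j$ and omit $t$. The matrix $\nabla m_j$ belongs to a family determined by $(z,b,Y)$ and indexed by the $e^{O(d)}$ transcripts. Lemmas 5 and 3(b) give
$$
\operatorname{div}(D_im_j)=\operatorname{tr}(D_i\nabla m_j)\doteq0 .
$$
Apply Lemma 4 to $D_im_j$. By Lemma 3(a), we may replace $x_k$ by $m_k$ for $k\ne i$. Since $D_i(x_i-z)=-x_i$, we obtain $\langle m_j,D_im_{-i}-x_i\rangle\doteq0$. A further use of Lemma 3(a) gives
$$
\langle m_j,e_i\rangle\doteq0\qquad(0\le j\le N).
$$

Summing over $j\ne i$ and using Lemma 3(c) proves the first claim. Taking $j=i$ gives $\langle m_i,D_im_{-i}\rangle\doteq\|m_i\|^2$. By (4),
$$
\|e_i\|^2\doteq\|D_im_{-i}\|^2-\|m_i\|^2\doteq\rho^2(J_t-\|m_i\|^2)-\|m_i\|^2 .
$$
Sum over $i$, using $\|m_0\|^2\doteq sd$ and $(N-1)\rho^2=1-\gamma$. ∎

Fix $t<K$, and consider the window of $W$ bits between $\Pi_t$ and $\Pi_{t+1}$. Put $\delta_j=m_j^{t+1}-m_j^t$ and $\delta_{-i}=\sum_{j\ne i}\delta_j$. Lemmas 3 and 7 give
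$$
\langle\delta_j,\delta_k\rangle\doteq0\ \ (j\ne k),\qquad J_{t+1}-J_t\doteq\sum_j\|\delta_j\|^2,\qquad\|P_i\delta_{-i}\|^2\doteq p\|\delta_{-i}\|^2.\tag{9}
$$
For the last relation, subtract the first claim of Lemma 7 at the two times. The cross term $\langle\delta_{-i},D_im_{-i}^t\rangle$ is negligible by Lemma 3(a).

Call a worker *light* if it sends at most $\beta d$ bits in this window. Such a worker cannot keep up with the new information from the others, so its residual must change.

**Lemma 8.** On the event that worker $i$ is light,
$$
\|e_i^{t+1}-e_i^t\|^2\mathrel{\dot\ge}\tfrac14\rho^2\|\delta_{-i}\|^2 .
$$

*Proof.* Write $e_i^{t+1}-e_i^t=a(y-v)$, where
$$
y=P_i\delta_{-i},\qquad v=p\delta_{-i}-\delta_i/a .
$$
The vector $v$ is $\mathcal F_{t+1}$-measurable. By (9) and $a^2p\ge\rho^2$, it suffices to prove, for each fixed $\eta>0$, that
$$
\mathcal B=\{i\text{ is light},\ \ \|y\|^2\ge\eta d,\ \ \|y-v\|^2\le\|y\|^2/4\}
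$$
has probability tending to zero.

Fix a large integer $r$. Keeping $\mathcal F_t$ and $P_i$, draw $r$ independent copies of the other workers' inputs from (6), using independent seeds $\omega$. Run the window for each copy, obtaining $(y^l,v^l)$ for $l\in[r]$. Each copy has the original joint law. By Jensen's inequality, $\mathcal B$ occurs in all copies with probability at least $\mathbb P(\mathcal B)^r$.

For $l\ne l'$, Lemma 3(a), applied in copy $l'$, gives
$$
\langle y^l,y^{l'}\rangle=\langle y^l,\delta_{-i}^{l'}\rangle\doteq0 .
$$
Suppose $\mathcal B$ occurs in all copies. Then the vectors $y^l/\|y^l\|$ are asymptotically orthonormal and lie in the range of $P_i$. Let $R$ project onto the real span of $v^1,\dots,v^r$. Each $y^l/\|y^l\|$ has squared projection at least $3/4$ on this span. Hence
$$
\operatorname{tr}(P_iR)\ge(3/4-o_P(1))r .
$$

On the other hand, given $(z,b,Y,\omega)$, the matrix $R$ is determined by $\Pi_t$ and the bits that worker $i$ sends in the $r$ windows. When that worker is light in every copy, there are at most $e^{(KN+r\beta)d}$ possibilities. By Lemma 5, with probability tending to one all of them satisfy
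$$
\operatorname{tr}(P_iR)\le r/2+\sqrt{192\,r\,(KN+C_1+r\beta)} .
$$
Since $\sqrt{192\beta}<1/6$, the right side is below $2r/3$ for large $r$. The two bounds are incompatible, so $\mathbb P(\mathcal B)^r\to0$. ∎

### B.6 Completion of the proof

At least $(N+1)/2$ workers are light in each window. Summing Lemma 8 over them and using (9) gives
$$
\sum_i\|e_i^{t+1}-e_i^t\|^2\mathrel{\dot\ge}\frac{\rho^2}4\cdot\frac{N-1}2\,(J_{t+1}-J_t)\mathrel{\dot\ge}\frac{J_{t+1}-J_t}{16}.
$$
By Lemma 7 and $J_{t+1}\mathrel{\dot\ge}J_t$, the left side is at most $4\gamma(J_\infty-J_t)+o_P(d)$. Therefore
$$
J_\infty-J_{t+1}\mathrel{\dot\ge}(1-64\gamma)(J_\infty-J_t).
$$
Lemma 3(c) gives $J_0\doteq sd\le J_\infty/2$. It follows that
$$
J_\infty-J_K\mathrel{\dot\ge}\tfrac12(1-64\gamma)^KJ_\infty.\tag{10}
$$

It remains to relate $J_K$ to the output. With probability tending to one, $w^\star=(H+sI)^{-1}b$ lies in the ball of radius $\sqrt{2sd}/\lambda_0$. Projection onto this ball does not increase the distance to $w^\star$. For a lower bound on that distance, we may therefore assume that $\hat w$ lies in the ball.

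Apply Lemma 4 first to $v=\hat w$, and then to $v=\mathbf 1\{H\succeq\lambda_0I\}(H+sI)^{-1}\hat w$. Both fields are constant in $z$. With Lemma 3(a) and (7), we obtain
$$
\Big\langle\hat w,\sum_{j=0}^Nm_j^K\Big\rangle\doteq\langle\hat w,z\rangle\doteq\langle\hat w,w^\star\rangle .
$$
By Lemma 3(c),
$$
J_K\doteq\Big\|\sum_jm_j^K\Big\|^2\mathrel{\dot\ge}2\langle\hat w,w^\star\rangle-\|\hat w\|^2=\|w^\star\|^2-\|\hat w-w^\star\|^2 .
$$
Since $n_0$ is independent of $(z,H)$, Lemma 6 also gives
$$
\|w^\star\|^2\mathrel{\dot\ge}s\operatorname{tr}(H+sI)^{-2}\mathrel{\dot\ge}(1-2s/\lambda_0)J_\infty .
$$
Combining these inequalities with (10) and the choice of $s$ yields
$$
\|\hat w-w^\star\|^2\mathrel{\dot\ge}\tfrac14(1-64\gamma)^KJ_\infty .
$$

Finally, $f$ is $\Lambda\lambda_0$-strongly convex, $J_\infty\ge sd/\gamma$, and $\lambda_0\ge\gamma^2/8$. With probability tending to one,
$$
\frac{f(\hat w)-f^\star}\Delta\ge\frac{\lambda_0^2}{10\gamma}(1-64\gamma)^K\ge\frac{\gamma^3}{640}e^{-128\gamma K}\ge2\chi^{-3/2}\sqrt\epsilon\ge2\epsilon .
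$$
The last step uses $\chi\le N\kappa\le\epsilon^{-1/3}$. The protocol thus fails with probability tending to one, which proves Proposition 3. ∎
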